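# Investigating the Weight Cost of Invertible Maps in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay favors functions that a network can represent with a small parameter norm. For ReLU networks of large depth $L$, Jacot (2023b) proposed the expansion $LR^{(0)}+R^{(1)}+R^{(2)}/L+\cdots$ for the smallest squared norm, where $R^{(0)}$ measures rank and $R^{(1)}$ is interpreted as regularity. No general formula for $R^{(1)}$ was known beyond linear maps. We determine it for invertible maps: it is exactly twice the logarithm of the largest absolute Jacobian determinant. For non-negative inputs and outputs, this holds for every injective piecewise linear map on a convex polytope in dimension two or three. In every dimension $k\ge2$, it holds for a class containing all piecewise linear coupling, autoregressive and contractive residual flows. Volume-preserving maps in this class, however irregular, therefore cost asymptotically as much as the identity. The mechanism is layer-wise progressive feature weighting, which Xue et al. (2024) identified in projection heads. We combine it with an exact factorization theorem for piecewise linear homeomorphisms. Finally, we show that the proposed expansion fails at the next order. Every non-affine volume-preserving map pays at least $(4-o(1))\log^2L/L$ more than the identity, and coupling flows attain this order.

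## 1 Introduction

The *representation cost* $R(f;L)$ is the smallest squared parameter norm with which a depth-$L$ network represents $f$. It is the penalty that weight decay places on functions. It is known explicitly for linear networks (Dai et al., 2021) and for ReLU networks with one hidden layer (Savarese et al., 2019; Ongie et al., 2020). Describing it for deep non-linear networks is a long-standing problem.

Jacot (2023a,b) approached this problem through the large-depth expansion
$$R(f;L)=L\,R^{(0)}(f)+R^{(1)}(f)+\tfrac1L R^{(2)}(f)+O(L^{-2}).\tag{1}$$
The leading term equals $k$ for every invertible map in dimension $k$. Any preference among such maps must therefore come from the corrections. Jacot proved that $R^{(1)}(f)\ge 2\log|\det Jf(x)|$ wherever the Jacobian $Jf(x)$ exists, that $R^{(1)}$ is subadditive, and that the bound is attained by linear maps. The value of $R^{(1)}$ on general non-linear maps was left undetermined.

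The difficulty is in the upper bound. Subadditivity charges separately for every layer of a complicated map, whereas the lower bound sees only one linear region. The gap can grow without bound with the number of regions. Approximation theorems do not close it, since the cost requires exact representation.

In this work, we show that the lower bound is the true value for the invertible maps described in the abstract. Our starting point is the analysis of projection heads by Xue et al. (2024). They show that minimum-norm linear layers share a reweighting of features equally, so that feature weights separate geometrically with depth. They also show that a fixed diagonal head can reproduce much of the benefit of a trained one. We use such a head, spread over many layers, to shrink one feature, modify it with tiny weights, and restore it. This makes the modification asymptotically free. We then prove that free modifications generate all the maps in question, with an arbitrarily small waste of volume. Last, we show that the small price of reweighting is unavoidable, which contradicts the third term of (1).

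## 2 Additional Related Work

**Representation cost at large depth.** The closest work is Jacot (2023b). Besides the results above, it proves that most weight matrices of a near-optimal network are close to partial isometries. Our lower bound starts from the same decomposition. Its appendix also gives an example whose optimal representations diverge: a shear with one kink, made cheap by gradually rescaling coordinates. Proposition 3.3 extends that device to arbitrary shears and to leaky units. Our main contributions are Theorems 3.4, 3.5 and 4.1. Wen & Jacot (2024) and Boix-Adserà (2025) study convolutional and residual networks. Ongie & Parhi (2026) show that the cost at fixed depth is a power of a quasi-seminorm. To our knowledge, none of these works computes the correction considered here.

**Expressivity of invertible layers.** Coupling layers (Dinh et al., 2014) and leaky units approximate broad classes of diffeomorphisms (Teshima et al., 2020; Duan & Cai, 2023). Koehler et al. (2021) factor linear maps exactly into couplings. We need exact factorizations of non-linear maps, together with control of the volume created along the way. Our proof borrows the coordinate-wise rearrangement of Knothe and Rosenblatt, and the fragmentation and displacement arguments used for groups of homeomorphisms (Epstein, 1970).

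## 3 Exploring the First Correction for Invertible Maps

**Inputs and targets.** Throughout, $k\ge2$ and $\Omega\subset\mathbb R^k_{\ge0}$ is a convex polytope with non-empty interior. A *PL map* is continuous and affine on each of finitely many polyhedral pieces. For a PL map $f:\Omega\to\mathbb R^k$, we call $\rho_f=|\det Jf|$ its *density* and write
$$J(f)=\operatorname*{ess\,sup}_{x\in\Omega}\rho_f(x).$$
We say that $f$ *preserves volume* if $\rho_f=1$. Equalities between densities are meant almost everywhere.

**Model and cost.** A depth-$L$ network consists of affine maps $x\mapsto W_lx+b_l$ for $l=1,\dots,L$, with a ReLU between consecutive maps. Widths are arbitrary and finite. We set
$$R(f;L)=\inf\Big\{\sum_{l=1}^L\big(\|W_l\|_F^2+\|b_l\|^2\big):\ \text{the network equals } f \text{ on }\Omega\Big\}.$$
When $J(f)>0$, we have $R^{(0)}(f)=k$ (Jacot, 2023a). The first correction is then $R^{(1)}(f)=\lim_{L\to\infty}(R(f;L)-kL)$. The limit exists because prepending an identity layer costs exactly $k$.

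**Definition 3.1 (Flows).** Write $x=(x',x_k)$. There are three kinds of *elementary layer*, each with a *gain*:

1. an invertible affine map $Ax+b$, with gain $\log|\det A|$;
2. a *shear* $(x',x_k)\mapsto(x',x_k+\varphi(x'))$, where $\varphi$ is PL, with gain $0$;
3. a *leaky unit* $\ell_a(x)=(x',\max(ax_k,x_k))$, where $0<a\le1$, with gain $0$.

A *flow* is a finite composition of elementary layers.

**Definition 3.2 (Tame maps).** A PL homeomorphism of $\mathbb R^k$ is *tame* if it agrees with some flow near each point.

Flows and tame maps both form groups. Tameness is a local condition and places no bound on gains. Section 3.3 shows that it is automatic for $k\le3$.

### 3.1 Progressive Feature Weighting Makes Shears Free

Consider the two-level reweighting head $H_\kappa=\operatorname{diag}(1,\dots,1,1/\kappa)$. We apply it in $n$ equal steps $H_\kappa^{1/n}$ and later undo it in $n$ equal steps. Compared with $2n$ identity layers, this costs an additional
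$$n\big(\kappa^{2/n}+\kappa^{-2/n}-2\big)=O(\log^2\kappa/n)\qquad\text{when }\log\kappa\le n.\tag{2}$$
Between the two stages, adding $\varphi(x')/\kappa$ to the last feature has the effect of adding $\varphi(x')$ to the output. A side network computes $\varphi/\kappa$ at a cost that vanishes as $\kappa\to\infty$. This leads to the following statement (see Appendix A.1).

**Proposition 3.3 (A flow costs twice its gain).** *Suppose $f(\Omega)\subset\mathbb R^k_{\ge0}$, and $f$ agrees on $\Omega$ with a composition of elementary layers of total gain $G$. Then*
$$R(f;L)\le kL+2G+O(\log^2L/L),$$
*where the constant depends on the layers and on $\Omega$.*

### 3.2 Only the Largest Change of Volume Is Paid For

The obvious factorization of a map can waste a great deal of gain. For example, let $f(x_1,x_2)=(x_1,\psi(x_2))$, where the slope of $\psi$ alternates many times between $1$ and $1/2$. Building $\psi$ from leaky units in its own coordinate uses a gain proportional to the number of alternations, although $J(f)=1$. The next theorem shows that such waste can always be removed.

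**Theorem 3.4 (Factorization without waste).** *Let $f$ be tame and $\varepsilon>0$. Then $f$ agrees exactly on $\Omega$ with a finite composition of elementary layers of total gain at most $\log J(f)+\varepsilon$.*

**Why is this true?** A region can be dilated along many different directions. We first show that all these dilations differ by maps of arbitrarily small gain. For a planar sector, this follows from an identity that replaces a dilation by its $n$-th root (Appendix A.4). We lift the result to cones in every dimension (A.5), and then to all tame volume-preserving maps (A.6). After that, only the density matters. To realize a prescribed density, we connect each region to the exterior by $M$ thin channels and remove a $1/M$ share of its logarithmic volume through each. The waste is $O(1/M)$ (A.7).

Combining Proposition 3.3 and Theorem 3.4 with Jacot's lower bound, which we recall in Appendix A.8, gives our main result.

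**Theorem 3.5 (The first correction).** *If $f$ is tame and $f(\Omega)\subset\mathbb R^k_{\ge0}$, then*
$$R(f;L)=kL+2\log J(f)+o(1).$$
*Equivalently, $R^{(1)}(f)=2\log\operatorname{ess\,sup}_\Omega|\det Jf|$.*

Non-negativity lets the first and last ReLU layers pass their inputs unchanged. Jacot's formula for linear maps requires a similar condition. It can be dropped if biases are not penalized, since translations are then free.

### 3.3 When Does the Formula Apply, and What Does It Imply?

**Proposition 3.6 (Examples of tame maps).**

1. *In every dimension, all compositions of the following PL maps are flows: invertible affine maps, additive coupling layers, strictly monotone autoregressive layers, and residual blocks $x+g(x)$ with $\operatorname{Lip}(g)<1$.*
2. *For $k\in\{2,3\}$, every injective PL map $\Omega\to\mathbb R^k$ is the restriction of a tame map.*

The proof is in Appendix A.3. Three consequences of the formula follow directly.

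**Corollary 3.7.** *Under the assumptions of Theorem 3.5:*

1. ***Irregularity is not penalized.*** *Every volume-preserving $f$ has $R^{(1)}(f)=0$, whatever its Lipschitz constant or number of pieces.*
2. ***Only the output distribution matters.*** *If $f$ sends the uniform distribution on $\Omega$ to the probability density $p$, then $R^{(1)}(f)=-2\log\big(\operatorname{vol}(\Omega)\operatorname{ess\,inf}_{f(\Omega)}p\big)$. All such transport maps to $p$ have the same first correction.*
3. ***Costs in different regions do not add.*** *If $\Omega$ is a finite union of full-dimensional convex polytopes, the first correction on $\Omega$ is the largest of the first corrections on those polytopes.*

## 4 How Non-Linearity Is Paid For at the Next Order

For affine maps, the remainder in Theorem 3.5 is $O(1/L)$, as (1) predicts. Our construction for shears loses a factor $\log^2L$ through (2). This loss is necessary (see Appendix A.8).

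**Theorem 4.1 (The price of reweighting).** *Let $f:\Omega\to\mathbb R^k$ be any PL map with $J(f)>0$. Suppose two linear regions have different Jacobians, both of absolute determinant $J(f)$. Then*
$$R(f;L)\ \ge\ kL+2\log J(f)+(4-o(1))\frac{\log^2L}{L}.$$
*If the two determinants have opposite signs, then $R^{(1)}(f)>2\log J(f)$.*

The last assertion shows that Theorem 3.5 does not extend to folds. The first gives the next corollary, whose upper bound comes from Proposition 3.3.

**Corollary 4.2 (The expansion fails at second order).** *Let $f$ be as in Theorem 3.5, non-affine on $\Omega$, and of constant density. Then (1) holds for no finite $R^{(2)}(f)$. If $f$ is moreover a composition of affine maps and additive coupling layers, then*
$$R(f;L)=kL+2\log J(f)+\Theta(\log^2L/L).$$

Thus weight decay does prefer an affine map to a fixed non-affine map of the same constant density, but the preference vanishes with depth.

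## 5 Conclusion

We computed the first finite-depth correction to the representation cost of tame invertible maps. It depends only on the largest local expansion of volume, because progressive feature weighting makes the rest of the map asymptotically free. The weighting itself costs order $\log^2L/L$, and this order cannot be improved.

We do not know whether every PL homeomorphism is tame when $k\ge4$. We also leave open the value of $R^{(1)}$ for general non-injective maps and for $k=1$, as well as the rate in Theorem 3.5 for general tame maps. Our results concern minimum-norm networks and make no claim about training dynamics.

## A Theoretical Analysis

### A.1 Realizing a Flow: Proof of Proposition 3.3

Insert translations so that every intermediate image of $\Omega$ lies in the non-negative orthant. Networks for consecutive layers can then be concatenated, because the ReLU between them acts as the identity. Up to further translations, it suffices to implement three kinds of block on a compact set $K\subset\mathbb R^k_{\ge0}$, each with non-negative output. Let $n$ be large.

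**Affine block $Ax+b$.** A coordinate swap is one layer of cost $k$, so we may assume $\det A>0$. Choose a smooth path $A_t$ of invertible matrices from $I$ to $A$. On $K$, the coordinates of $A_tx+tb$ are uniformly Lipschitz in $t$ and non-negative at $t=0,1$. Hence, with $b_t=tb+Ct(1-t)\mathbf 1$ and $C$ large, $A_tK+b_t$ stays in the orthant.

Let layer $j$ carry $A_{(j-1)/n}x+b_{(j-1)/n}$ to $A_{j/n}x+b_{j/n}$. Its matrix is $W=I+O(1/n)$ and its bias is $O(1/n)$. Since $\|W\|_F^2=k+2\log\det W+O(n^{-2})$, the $n$ layers cost $kn+2\log\det A+O(1/n)$.

**Shear block, with $\varphi\ge0$ on $K$.** Some ReLU network with layers $(V_j,c_j)_{j\le m}$, $m\ge2$, computes $\varphi$ (Arora et al., 2018). The layers $(V_j/n,\ c_j/n^j)$ compute $\varphi/\kappa$, where $\kappa=n^m$. Run this network alongside $m$ identity layers and add its output to the last coordinate. The cost is $km+O(n^{-2})$. Precede this by $n$ layers $H_\kappa^{1/n}$ and follow it by $n$ layers $H_\kappa^{-1/n}$. The result is the required shear. By (2), it costs $k$ per layer plus $O(\log^2n/n)$.

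**Leaky block $x_k\mapsto ax_k+(1-a)(x_k-b)_+$.** Conjugate by $H_n$ in the same way, which replaces $b$ by $b/n$. Use the hidden pre-activations
$$\big(x',\ \sqrt a\,x_k,\ \sqrt{1-a}\,(x_k-b/n)\big),$$
and combine the last two units with weights $\sqrt a$ and $\sqrt{1-a}$. These two layers cost $2k+O(n^{-2})$.

The number of blocks is fixed. Take $n$ proportional to $L$ and pad with identity layers. ∎

### A.2 Maps That Move Points Along One Direction

From here through A.7, maps are PL homeomorphisms of $\mathbb R^k$ unless stated otherwise, and products denote compositions. A map is *supported in* $X$ if it is the identity outside $X$. *Homogeneous* means positively homogeneous of degree one. A *fan* is a finite subdivision of $\mathbb R^k$ into simplicial cones. We write $a^X$ for the density equal to $a>0$ on $X$ and to $1$ elsewhere.

Let $\omega(f;K)$ be the infimum of the total gain over all sequences of elementary layers whose composition equals $f$ on $K$. Let $\omega(f)$ be its supremum over balls $K$. Then $\omega(fg)\le\omega(f)+\omega(g)$. Define
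$$\mathcal Z=\{f:\ \omega(f)\le0,\ \omega(f^{-1})\le0\},\qquad f\sim g\iff fg^{-1}\in\mathcal Z.$$
The relation $\sim$ is preserved by multiplication on the right. The following facts are immediate from the definitions.

- **(F1)** $\mathcal Z$ is a group. It contains the shears and the volume-preserving affine maps. Both $\mathcal Z$ and $\omega$ are invariant under conjugation by affine maps and by elements of $\mathcal Z$. If $f\sim g$, then $\omega(f;\Omega)=\omega(g;\Omega)$.
- **(F2)** If $h$ is supported in $X$ and $g=g'$ on $X$, then $ghg^{-1}=g'hg'^{-1}$. In particular, $h$ commutes with every map that is the identity on $X$.
- **(F3)** Suppose homeomorphisms $s,t$ of a metric space move points by at most $\eta$. Then $[t,s]=tst^{-1}s^{-1}$ moves only points within distance $\eta$ of both supports.

A *$v$-map* is a map $x\mapsto x+e(x)v$, with $e$ scalar, that is increasing along every line parallel to $v$. It is a *$v$-shear* if $e$ is constant on these lines. By (F1), $v$-shears lie in $\mathcal Z$.

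In linear coordinates $(x',t)$ in which $v$ is the last basis vector, a *$v$-epigraph* is a set $A=\{t\ge\varphi(x')\}$ with $\varphi$ PL. Its *dilation* is
$$d^v_{A,a}(x',t)=\big(x',\ t+(a-1)(t-\varphi(x'))_+\big).$$
This map is supported in $A$, has density $a^A$, and satisfies $d^v_{A,a}d^v_{A,b}=d^v_{A,ab}$. A simplicial cone is a $p$-epigraph for every $p$ in its interior.

We call $v$ *generic* for a positive density $\rho$ if $\rho$ is constant on the cells of a finite arrangement of hyperplanes, none parallel to $v$.

**Lemma A.1.**

1. *If $v$ is generic for $\rho$, some $v$-map $T^v[\rho]$ has density $\rho$. It can be chosen homogeneous if the hyperplanes pass through the origin.*
2. *Two $v$-maps with the same density on a full-dimensional convex polyhedron $P$ agree on $P$ after one is multiplied on the left by a $v$-shear. In particular, $T^v[\rho]$ is unique up to $\sim$.*
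3. *Every $v$-map is a flow.*
4. *For $d=d^v_{A,a}$, we have $\omega(d)\le\max(\log a,0)$. If $z\in\mathcal Z$ is supported in $A$, then $dzd^{-1}\in\mathcal Z$.*

*Proof.* (1) Each cell has the form $\{\varphi_-\le t\le\varphi_+\}$, possibly with a bound absent. Its indicator is $\mathbf 1_{t\ge\varphi_-}-\mathbf 1_{t\ge\max(\varphi_-,\varphi_+)}$ almost everywhere. Thus $\rho=a_0\prod_ja_j^{A_j}$ for some $v$-epigraphs $A_j$. Since $v$-maps send $v$-epigraphs to $v$-epigraphs, we may scale $t$ by $a_0$ and then dilate the current image of each $A_j$ in turn. The result is a flow with density $\rho$.

(2) On $P$, the difference of the two last coordinates depends only on $x'$. A PL function on a convex polyhedron is a max-min of affine functions (Ovchinnikov, 2002), so this difference extends to a PL function on $\mathbb R^{k-1}$.

(3) The density of a $v$-map is the $t$-derivative of its last coordinate. By continuity of the map, it cannot jump across a wall parallel to $v$. Hence $v$ is generic for it, and the claim follows from (2) and the construction in (1).

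(4) Up to conjugation by a shear, $A$ is a half-space. Then $d$ is a reflected leaky unit if $a\le1$. If $a>1$, it is $\ell_{1/a}$ followed by a scaling of $t$ by $a$. For the last assertion, $d$ agrees on $A$ with $(x',t)\mapsto(x',at+(1-a)\varphi(x'))$, which is a linear map followed by a shear. Apply (F2) and (F1). ∎

### A.3 Tame Maps: Proof of Proposition 3.6

**Lemma A.2.** *A PL map $r$ with $\operatorname{Lip}(r-\mathrm{id})<1$ is a flow. Consequently, if $(f_t)_{t\in[0,1]}$ is a continuous family of homeomorphisms, all linear on the cones of one fan, and $f_0=\mathrm{id}$, then $f_1$ is a flow.*

*Proof.* Let $r_i$ have the first $i$ coordinates of $r$ and the remaining coordinates of the identity. Since $\operatorname{Lip}(r_i-\mathrm{id})<1$, each $r_i$ is an orientation-preserving homeomorphism. Hence $r_ir_{i-1}^{-1}$ is an $e_i$-map, and Lemma A.1(3) applies. For the second claim, $\operatorname{Lip}(f_sf_t^{-1}-\mathrm{id})<1$ whenever $|s-t|$ is small enough. ∎

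Coupling and autoregressive layers are products of reflections and $e_i$-maps. Together with Lemma A.2, this proves part 1.

For part 2, we use the PL disc theorem (Rourke & Sanderson, 1972, Chapter 3). It states that any two PL embeddings of a $k$-ball into the interior of a connected PL $k$-manifold are ambient isotopic, up to a reflection of the ball. Apply it inside a large centered cube, and extend the resulting homeomorphism homogeneously outside the cube. This extends $f$ to a PL homeomorphism of $\mathbb R^k$.

Near any point, this extension is, up to translations, a homogeneous homeomorphism $F$ that is linear on the cones of some fan. After a reflection, we may assume that $F$ preserves orientation. By Lemma A.2, it suffices to move the generators of the fan continuously to their images, through fans.

For $k=2$, interpolate their lengths and lifted arguments linearly. Consecutive angles stay in $(0,\pi)$ and sum to $2\pi$.

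For $k=3$, interpolate the lengths linearly and use the theorem of Cairns (1944) for the directions. It states that two geodesic triangulations of the 2-sphere related by an orientation-preserving isomorphism are joined by a continuous family of geodesic triangulations. (If a face is allowed to reach or exceed a hemisphere along the way, subdivide it from a continuously chosen point on the inner side of its three edges.) ∎

### A.4 Dilating a Planar Sector

**Lemma A.3.** *Let $q\subset\mathbb R^2$ be the positive quadrant and let $a>0$. The maps $T^v[a^q]$ with $v_1v_2\ne0$ are all equivalent.*

*Proof.* Let $\mathcal V$ be the group of homogeneous maps of the plane with Jacobian determinant $1$. It acts on the circle of rays.

**Step 1: elements of $\mathcal Z$ with small support.** Consider the shears $(x+\epsilon y_+,y)$ and $(x,y+\epsilon x_+)$ for small $\epsilon>0$. By (F3) on the circle, their commutator is supported in a sector of angle less than $\pi$. Near the diagonal it is a non-scalar linear map, so it moves some ray. By linear conjugation, for every ray and every open sector around it, some element of $\mathcal Z\cap\mathcal V$ is supported in that sector and moves that ray.

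**Step 2: conjugation by $\mathcal V$.** We show that
$$\omega(ghg^{-1})=\omega(h)\quad\text{whenever } g\in\mathcal V\text{ and } h\text{ is the identity on some open sector.}\tag{3}$$
By (F1) and (F2), it suffices to show that $g$ agrees with an element of $\mathcal Z$ on any given closed sector $X\ne\mathbb R^2$.

Near each ray, $g$ agrees with an element of $\mathcal Z$, because two linear maps of determinant $1$ that agree on a ray differ by a shear. Let $\mathcal G$ be generated by those elements of $\mathcal Z\cap\mathcal V$ that are supported in a sector where $g$ agrees with an element of $\mathcal Z$. By (F2), $g\mathcal Gg^{-1}\subset\mathcal Z$.

For any ray $r$, Step 1 shows that the stabilizer of $r$ in $\mathcal G$ fixes no other ray. Its orbits in the complementary open arc therefore approach both ends of that arc, since an interior supremum or infimum of an orbit would be fixed.

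Let $B$ be an open sector on which $g$ equals a linear map $A$. Using the stabilizer of a ray in $B$, move the first boundary ray of $X$ into $B$. Keeping that ray fixed, move the second boundary ray close to it, so that the sector becomes thin. This gives $\tau\in\mathcal G$ with $\tau X\subset B$. On $X$, we then have $g=(g\tau^{-1}g^{-1})A\tau$, and the right side lies in $\mathcal Z$.

**Step 3: directions inside the sector.** Let $p$ lie in the interior of $q$, and let $D$ be a positive diagonal matrix of determinant $1$. For $n\ge1$, put
$$c=d^p_{q,a^{1/n}},\qquad\gamma_j=c^jDc^{-j},\qquad\Gamma=\gamma_{n-1}\cdots\gamma_1\gamma_0.$$
Since $D$ preserves $q$, all $\gamma_j$ and $\Gamma$ lie in $\mathcal V$. We have $c\Gamma c^{-1}=\gamma_n\cdots\gamma_1=\gamma_n\Gamma D^{-1}$, and therefore
$$d^p_{q,a}\,D\,(d^p_{q,a})^{-1}=\gamma_n=c\,(\Gamma c^{-1}\Gamma^{-1})\,(\Gamma D\Gamma^{-1}).\tag{4}$$

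The matrix $D$ is a product of linear shears. Each of them is a product of two shears supported in half-planes. Thus (3) gives $\Gamma D\Gamma^{-1}\in\mathcal Z$. By (3) and Lemma A.1(4),
$$\omega(\gamma_n)\le\omega(c)+\omega(c^{-1})\le|\log a|/n.$$
The left side of (4) does not depend on $n$, and the same argument applies to $D^{-1}$. Hence that map lies in $\mathcal Z$. It follows that $d^p_{q,a}\sim Dd^p_{q,a}D^{-1}=d^{Dp}_{q,a}$.

So all interior directions give equivalent dilations. By linear conjugation, this holds for every sector of angle less than $\pi$.

**Step 4: directions outside the sector.** Let $\sigma$ be such a sector and let $v,w\notin\sigma\cup(-\sigma)$. A $v$-map is also a $(-v)$-map. After changing signs, we may therefore place $v$ and $w$ in the interior of an adjacent sector $\sigma'$ such that $\sigma''=\sigma\cup\sigma'$ has angle less than $\pi$. Comparing densities gives
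$$T^v[a^\sigma]\sim d^v_{\sigma'',a}\,d^v_{\sigma',1/a},$$
and likewise for $w$. By Step 3, $d^v_{\sigma',1/a}=z\,d^w_{\sigma',1/a}$ with $z\in\mathcal Z$ supported in $\sigma'$. Lemma A.1(4), followed by Step 3 for $\sigma''$, yields $T^v[a^\sigma]\sim T^w[a^\sigma]$.

**Step 5: comparing the two kinds of direction.** Put $p=(1,1)$, $w=(1,-1)$, $\sigma_1=\operatorname{cone}(p,e_2)$ and $\sigma_2=\operatorname{cone}(e_1,p)$. With $\mu(x)=\min(x_1,x_2)_+$, we have $d^p_{q,a}(x)=x+(a-1)\mu(x)p$. Factor this map as $m_2m_1$, where
$$m_1(x)=x+(a-1)\mu(x)e_1.$$
The map $m_1$ is an $e_1$-map of density $a^{\sigma_1}$. On $\sigma_2$, it equals a linear shear $A$. The map $m_2$ is an $e_2$-map of density $a^{A\sigma_2}$. In both cases the direction lies outside the dilated sector and its negative.

Choose $g=T^w[a^{\sigma_1}]$ equal to the identity on $\sigma_2$, using Lemma A.1(2). Choose $T=T^w[a^{\sigma_2}]$ homogeneous. Then $Tg$ is a $w$-map of density $a^q$. Step 4 gives $A^{-1}m_2A\sim T$ and $A^{-1}m_1=zg$, where $z\in\mathcal Z$ is the identity on $\sigma_2$. Hence
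$$d^p_{q,a}=A(A^{-1}m_2A)(A^{-1}m_1)\sim Tzg=(TzT^{-1})\,Tg.$$
Write $T=\gamma d$, where $d$ is a dilation of $\sigma_2$ along an interior direction and $\gamma\in\mathcal V$. By (F2), $d$ commutes with $z$. Thus $TzT^{-1}=\gamma z\gamma^{-1}$, which lies in $\mathcal Z$ by (3). We conclude that $d^p_{q,a}\sim T^w[a^q]$. ∎

### A.5 Cones in Every Dimension

**Lemma A.4.** *Let $\sigma\subset\mathbb R^k$ be a full-dimensional simplicial cone, let $p$ lie in its interior, and let $v$ be parallel to none of its facets. Then $T^v[a^\sigma]\sim d^p_{\sigma,a}$.*

*Proof.* Take $\sigma$ to be the positive orthant, so that all $v_i\ne0$.

First suppose $v_2,\dots,v_k>0$, and rescale coordinates to make them equal to $1$. The map
$$\Psi(x)=\big(x_1,\ \min(x_2,\dots,x_k),\ x_3-x_2,\dots,x_k-x_2\big)$$
is a linear map followed by a shear. It sends $\sigma$ to $q\times\mathbb R^{k-2}$ and satisfies $\Psi(x+sv)=\Psi(x)+s(v_1,1,0,\dots,0)$. Therefore
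$$\Psi\,T^v[a^\sigma]\,\Psi^{-1}\sim T^{(v_1,1)}[a^q]\times\mathrm{id}.$$
If $z$ lies in the planar group $\mathcal Z$, then $z\times\mathrm{id}$ lies in the $k$-dimensional one. By Lemma A.3, the class of $T^v[a^\sigma]$ is therefore unchanged when $v_1$ is replaced by any non-zero value. Changing one coordinate at a time proves the lemma whenever $v$ has at most one negative coordinate. In particular, the class of $d^p_{\sigma,a}$ does not depend on $p$. We write $d_\sigma$ for any such dilation.

We now induct on the number of negative coordinates. If all are negative, replace $v$ by $-v$. Otherwise we may assume $v_1<0<v_2$. For large $\lambda$, put $r=e_2-\lambda e_1$ and
$$\sigma'=\operatorname{cone}(r,e_2,e_3,\dots,e_k),\qquad\sigma''=\sigma\cup\sigma'=\operatorname{cone}(e_1,r,e_3,\dots,e_k).$$
In these two bases, the first two coordinates of $v$ are $(-v_1/\lambda,\ v_2+v_1/\lambda)$ and $(v_1+\lambda v_2,\ v_2)$, respectively. All four numbers are positive, and the other coordinates are unchanged.

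Let $w=(v_1,v_2,|v_3|,\dots,|v_k|)$. The induction hypothesis applies to $\sigma'$ and $\sigma''$ for both directions $u\in\{v,w\}$. Choose $g_u=T^u[a^\sigma]$ equal to the identity on $\sigma'$. Then
$$d_{\sigma'}g_u\sim T^u[a^{\sigma'}]g_u\sim T^u[a^{\sigma''}]\sim d_{\sigma''}.$$
Hence $d_{\sigma'}g_vg_w^{-1}d_{\sigma'}^{-1}\in\mathcal Z$. By (F2), this map equals $g_vg_w^{-1}$. Since $w$ has one negative coordinate, $g_v\sim g_w\sim d_\sigma$. ∎

Suppose $\rho$ equals a constant $a_\sigma$ on each full-dimensional cone $\sigma$ of a fan $\Sigma$. Choose interior directions $p_\sigma$ and define the commuting product
$$\Delta[\rho]=\prod_{\sigma}d^{p_\sigma}_{\sigma,a_\sigma}.$$

**Lemma A.5.** *If $v$ is parallel to no facet of $\Sigma$, then $T^v[\rho]\sim\Delta[\rho]$. Consequently, the class of $\Delta[\rho]$ depends only on $\rho$.*

*Proof.* Add the cones one at a time. Let $\rho_0$ and $\Delta_0$ correspond to the cones already added, and let $\sigma$ be the next one. Choose $g=T^v[\rho_0]$ equal to the identity on $\sigma$. By induction, $g=z\Delta_0$ with $z\in\mathcal Z$, and $z$ is also the identity on $\sigma$. With $d_\sigma=d^{p_\sigma}_{\sigma,a_\sigma}$, Lemma A.4 and (F2) give
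$$T^v[\rho_0\,a_\sigma^\sigma]\sim T^v[a_\sigma^\sigma]\,g\sim d_\sigma z\Delta_0=z\,d_\sigma\Delta_0\sim d_\sigma\Delta_0.$$
To compare two fans, choose one $v$ that works for both. ∎

**Lemma A.6.** *Let $f$ be a product of invertible linear maps, homogeneous shears and leaky units. Then $f\sim\Delta[\rho_f]$. In particular, $f\in\mathcal Z$ if $f$ preserves volume.*

*Proof.* The claim holds for the identity. We show that it survives multiplication on the right.

Let $z\in\mathcal Z$ be homogeneous and volume-preserving. Choose the fan so that $z^{-1}$ is linear on each cone. By (F2), $z^{-1}d_\sigma z$ is a dilation of $z^{-1}\sigma$ along an interior direction. Thus $fz\sim z^{-1}\Delta[\rho_f]z\sim\Delta[\rho_{fz}]$.

Now let $m$ be linear or a leaky unit. Choose the fan $\Sigma$ to refine the two sides of $\{x_k=0\}$, and choose $v$ parallel to none of its facets. Let $d$ be the $v$-map that fixes $\{x_k=0\}$ pointwise, is linear on each side, and has density $\rho_m$. Then $m=dz$, where $z$ is a volume-preserving linear map or a homogeneous shear in some direction.

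We have $fd\sim T^v[\rho_f]d$, which is a $v$-map of density $\rho_{fd}$. This density is constant on the cones of the fan $d^{-1}\Sigma$. No facet of that fan is parallel to $v$, because both linear pieces of $d$ have $v$ as an eigenvector. Lemma A.5 gives $fd\sim\Delta[\rho_{fd}]$. The previous paragraph handles the remaining factor $z$. ∎

### A.6 From Local to Global

**Lemma A.7.** *Every tame volume-preserving map $f$ lies in $\mathcal Z$.*

*Proof.* Near a given point, write $f$ as a flow and replace each layer by its homogeneous tangent map. By Lemma A.6, $f$ agrees near that point with an element of $\mathcal Z$.

Fix a ball $K$. The recession cones of the convex pieces of $f$ cover $\mathbb R^k$, so one of them has interior. After a linear change of coordinates, we may assume that $f$ is affine on $K+ce_2$ for some $c>0$. Consider the shears
$$S(x)=x+\varphi(x_2,\dots,x_k)e_1,\qquad T(x)=x+\psi(x_1,x_3,\dots,x_k)e_2,$$
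where $\varphi,\psi\ge0$ are PL and compactly supported in their arguments. Choose $\psi=c$ on $K$. Then choose $b>0$ so large that $\psi=0$ on $K-be_1$, and choose $\varphi=b$ on $K$. The commutator $\tau=[T,S]$ acts on $K$ as translation by $ce_2$.

We claim that $f\tau f^{-1}\in\mathcal Z$. Given $\eta\in(0,1)$, choose $n$ with $\varphi/n\le\eta$. Using a fine triangulation, write $\varphi/n$ as a sum of non-negative PL functions with supports of diameter at most $\eta$. Listing these functions $n$ times gives a factorization $S=s_1\cdots s_N$ into shears. Every partial product $S_i=s_1\cdots s_i$ is uniformly within $\eta$ of a map $x+\lambda\varphi e_1$ with $\lambda\in[0,1]$. Factor $T=t_1\cdots t_M$ in the same way, with partial products $T_j$.

Turn the word $TS$ into $ST$ by moving $s_1$ to the left, then $s_2$, and so on. Recording each exchange expresses $\tau$ as a product of the maps
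$$g_{ij}=(S_{i-1}T_{j-1})\,[t_j,s_i]\,(S_{i-1}T_{j-1})^{-1}\in\mathcal Z.$$
The support of $s_i$ confines the coordinates $2,\dots,k$, and that of $t_j$ confines coordinate $1$. By (F3), $[t_j,s_i]$ has support of diameter $O(\eta)$. By the description of the partial products, so does $g_{ij}$. The implied constant does not depend on $\eta$, and all these supports lie in one compact set that is also independent of $\eta$.

By Lebesgue's number lemma, for small $\eta$ each $g_{ij}$ is supported in a set on which $f$ agrees with an element of $\mathcal Z$. Then (F2) gives $fg_{ij}f^{-1}\in\mathcal Z$, which proves the claim.

Finally, $f=(f\tau^{-1}f^{-1})(f\tau)$, and $f\tau$ is affine and volume-preserving on $K$. Hence $\omega(f;K)\le0$. The same argument applies to $f^{-1}$. ∎

### A.7 Prescribing the Density: Proof of Theorem 3.4

We must show that $\omega(f;\Omega)\le\log J(f)$.

**Step 1: only the density on $\Omega$ matters.** Suppose tame maps $f,g$ have the same density on $\Omega$. Choose $v$ generic for both $\rho_f$ and $\rho_g$. Lemma A.7 gives $f\sim T^v[\rho_f]$ and $g\sim T^v[\rho_g]$. By Lemma A.1(2), these two $v$-maps agree on $\Omega$ up to a shear. Hence $\omega(f;\Omega)=\omega(g;\Omega)$.

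**Step 2: contracting a bent half-space is free.** Call $E$ a *bent half-space* if $E=h(\Pi)$, where $h$ is tame and $\Pi=\{x_k\le0\}$. Choose $v$ generic for $\rho_h$ and transverse to $\partial\Pi$. Normalize $T=T^v[\rho_h]$ by a $v$-shear so that it fixes $\partial\Pi$ pointwise. Then $z=hT^{-1}$ lies in $\mathcal Z$ by Lemma A.7, and $z(\Pi)=E$. For $a\le1$, the tame map $\ell_az^{-1}$ has density $a^E$ and $\omega\le0$.

Tame images of bent half-spaces are bent half-spaces. Given $E_1,\dots,E_N$ and $b_j\ge0$, we can therefore contract their current images in turn. This produces a tame map $g$ with
$$\rho_g=\exp\Big(-\sum_jb_j\mathbf 1_{E_j}\Big),\qquad\omega(g)\le0.\tag{5}$$

**Step 3: a supply of bent half-spaces.** Every epigraph or hypograph of a PL function is a bent half-space. Let $A$ be a convex hypograph of a PL function, and let $P$ be a convex polytope whose interior meets that of $A$. We show that $P\cup A$ is a bent half-space.

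Place the origin in both interiors. Write $A=\{\alpha\le1\}$ and $P=\{\beta\le1\}$, where $\alpha,\beta$ are maxima of linear forms and $\beta>0$ away from the origin. Put $\alpha'=\min(\alpha,\beta)$, and choose a fan on whose cones both $\alpha$ and $\alpha'$ are linear. Multiply each generator $r$ with $\alpha(r)>0$ by $\alpha(r)/\alpha'(r)$. Fix the other generators, on which $\alpha'=\alpha$.

The resulting conewise linear map $h$ preserves each cone and satisfies $\alpha'\circ h=\alpha$. Hence $h(A)=P\cup A$. Interpolating the positive scale factors shows, by Lemma A.2, that $h$ is a flow.

**Step 4: thin channels.** Let $P\subset\Omega$ be a $k$-simplex and let $M\ge1$. Choose affine coordinates $(x',t)$ in which $P\subset\{t\ge0\}$ has a facet in $\{t=0\}$. Take distinct points $y_1,\dots,y_M$ in the relative interior of this facet, and put
$$\varphi_m(x')=\eta-\Lambda\|x'-y_m\|_\infty,\qquad A_m=\{t\le\varphi_m\},\qquad B=\{t\ge\min(0,\max_m\varphi_m)\}.$$
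For small $\eta>0$ and large $\Lambda$, each $A_m\cap\{t\ge0\}$ lies in $P$, and the sets $A_m\cap\Omega$ are pairwise disjoint. Up to a null set, the complement of $B$ is $\bigcup_m(A_m\setminus P)$. Therefore, almost everywhere on $\Omega$,
$$\mathbf 1_P+\frac1M=\frac1M\Big(\mathbf 1_B+\sum_{m=1}^M\mathbf 1_{P\cup A_m}\Big).\tag{6}$$
By Step 3, every set on the right is a bent half-space.

**Step 5: conclusion.** Triangulate $\Omega$ so that
$$\log J(f)-\log\rho_f=\sum_ic_i\mathbf 1_{P_i},\qquad c_i\ge0.$$
Put $\varepsilon=\sum_ic_i/M$. By (5) and (6), some tame $g$ has $\omega(g)\le0$ and density $e^{-\varepsilon}\rho_f/J(f)$ on $\Omega$. Follow $g$ by a linear map of determinant $e^\varepsilon J(f)$. The result has density $\rho_f$ on $\Omega$, so Step 1 gives
$$\omega(f;\Omega)\le\log J(f)+\varepsilon.$$
Let $M\to\infty$. ∎

### A.8 Lower Bounds: Proofs of Theorems 3.5 and 4.1

Take a network representing $f$, and set $\delta=\sum_l\|W_l\|_F^2-kL-2\log J(f)$. Choose a point $x$ with $\rho_f(x)=J(f)$ near which the activation pattern is constant. Then $Jf(x)=W_LD_{L-1}\cdots D_1W_1$, where the $D_l$ are diagonal matrices with entries in $\{0,1\}$.

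For $0<l<L$, let the $k$ columns of $U_l$ be an orthonormal basis of the range of $D_lW_l\cdots D_1W_1$. Put $U_0=U_L=I$ and
$$M_l=U_l^\top W_lU_{l-1},\qquad N_l=W_l-U_lM_lU_{l-1}^\top.$$
Since $D_lU_l=U_l$, we have $D_lW_lU_{l-1}=U_lM_l$ for $l<L$. Hence $Jf(x)=M_L\cdots M_1$. If $s_1,\dots,s_k$ are the singular values of $M_l$, then
$$\delta_l:=\|W_l\|_F^2-k-2\log|\det M_l|=\|N_l\|_F^2+\sum_{i=1}^k(s_i^2-1-2\log s_i),\qquad\sum_l\delta_l=\delta.\tag{7}$$
Because $s^2-1-2\log s\ge(s-1)^2$, we obtain $\delta\ge0$. This is Jacot's lower bound. With Proposition 3.3 and Theorem 3.4, it proves Theorem 3.5.

**Comparing two regions.** For Theorem 4.1, take $x$ and $y$ in the two given regions, and use primes for the quantities at $y$. Assume $\delta\le1/4$, so that all singular values of $M_l$ and $M_l'$ lie in $[1/2,3/2]$. Below, $\|\cdot\|$ is the operator norm. Put
$$P_l=U_lU_l^\top,\qquad\theta_l=\|(I-P_l)U_l'\|,\qquad\epsilon_l=\sqrt{\delta_l+\delta_l'}.$$
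The two decompositions of $W_l$ give
$$(I-P_l)U_l'M_l'=(I-P_l)(N_l-N_l')U_{l-1}'.$$
Hence $\theta_l\le4\epsilon_l$, while $\theta_0=0$.

Change the orthonormal bases $U_l'$ for $0<l<L$ so that $C_l=U_l'^\top U_l$ is symmetric positive semidefinite. The eigenvalues of $C_l^2$ lie in $[1-\theta_l^2,1]$, so $\|C_l-I\|\le\theta_l^2$. Moreover,
$$M_l'=C_lM_lC_{l-1}+U_l'^\top N_lU_{l-1}'.$$
Since $P_lN_lP_{l-1}=0$, the last term has norm at most $\epsilon_l(\theta_l+\theta_{l-1})$. Summing over layers yields
$$\sum_l\|M_l'-M_l\|\le C\delta\tag{8}$$
for an absolute constant $C$.

If $\delta$ is below an absolute constant, (8) forces $\det M_l$ and $\det M_l'$ to have the same sign for every $l$. The determinants of $Jf(x)$ and $Jf(y)$ then have the same sign. This proves the last assertion of Theorem 4.1.

**Bounding the amplification.** Put $B_l=M_l\cdots M_1$. Telescoping gives
$$Jf(x)^{-1}Jf(y)=(I+X_L)\cdots(I+X_1),\qquad X_l=B_l^{-1}(M_l'-M_l)M_l^{-1}B_l.\tag{9}$$
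Write $\operatorname{cond}(B)=\|B\|\|B^{-1}\|$. The number $\operatorname{cond}(B_l)$ is at most $\prod_{j\le l}\operatorname{cond}(M_j)$, and also at most $\operatorname{cond}(Jf(x))\prod_{j>l}\operatorname{cond}(M_j)$. Thus
$$\operatorname{cond}(B_l)^2\le\operatorname{cond}(Jf(x))\prod_{j=1}^L\operatorname{cond}(M_j).$$

Let $u_1,u_k$ be the logarithms of the extreme singular values of $M_j$. As $\delta\to0$, (7) gives, uniformly in $j$,
$$\delta_j\ge(2-o(1))(u_1^2+u_k^2)\ge(1-o(1))\log^2\operatorname{cond}(M_j).$$
By Cauchy–Schwarz, $\sum_j\log\operatorname{cond}(M_j)\le(1+o(1))\sqrt{L\delta}$.

The left side of (9) is a fixed matrix different from $I$. Since the right side is within $\exp(\sum_l\|X_l\|)-1$ of $I$, the sum $\sum_l\|X_l\|$ is bounded below by a positive constant depending only on $f$. Together with (8), this gives
$$\delta\,\exp\Big(\big(\tfrac12+o(1)\big)\sqrt{L\delta}\Big)\ge c_f>0.$$
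Suppose that $\delta\le\gamma^2\log^2L/L$ along a sequence of networks with $L\to\infty$, for some $0<\gamma<2$. Then the left side is at most $L^{\gamma/2-1+o(1)}$, which tends to $0$. This contradiction proves Theorem 4.1. ∎
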